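# Degenerate minima that a given linear connection makes convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth function is generalized convex if its Hessian with respect to some linear connection is positive semidefinite. C. L. Pripoae and G. T. Pripoae studied which degenerate minima have this property. We fix the connection instead, and ask which minima it makes convex, locally, after a change of coordinates.

For the seven families of Vasiliev's classification, the connection does not matter: a normal form that is convex for one connection is convex, in a suitable chart, for every connection. Beyond these families it does matter. In corank two, we determine exactly which growth types $x^m+y^d+|z|^2$ a given connection admits. For a generic connection or Riemannian metric in dimension $n\ge3$, there are 17 possible types if $n=3$, 10 if $n=4,5$, and 8 if $n\ge6$. Each occurs for a nonempty open set of geometries. We also find the complete generic list in every corank $k\ge3$, provided the Hessian has rank at least three, or rank two with $k\ge4$.

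**M.S.C. 2020:** 53B05, 58K40, 52A41, 90C26.
**Key words:** generalized convexity; degenerate minimum; generic connection; Fermi chart.

## 1 Introduction

A nonconvex function may become convex when straight lines are replaced by the geodesics of a suitable metric (Udrişte [9]). In [6], C. L. Pripoae and G. T. Pripoae allow an arbitrary linear connection, and test the normal forms of Vasiliev's classification of degenerate minima ([10], [1]) one by one. Wang and Ye [11] give further criteria. In these works the function is given and the geometry is sought.

A normal form, however, stands for a whole class of functions modulo changes of coordinates. So one may ask whether the freedom to choose the connection was needed. *Given a connection and a point, which minima are convex for this connection in some chart?*

For the families considered in [6], we show that all connections give the same answer (Theorem 3.4). For more degenerate minima the answer depends on the curvature. Say that a minimum has type $(m,d)$ if it is comparable to $x^m+|y|^d+|z|^2$ in some chart, with $m\ge d\ge4$ even. In corank two, and in higher corank when $d=4$, Theorem 3.3 gives a necessary and sufficient condition on the connection for a type to occur.

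A flat connection admits all types. For a generic connection or metric on an $n$-manifold, Theorem 4.2 leaves only the following possibilities in corank two, and none can be removed.

| Dimension | Types | Number |
|---|---|---|
| $n=3$ | $(m,4)$ with $m\le28$; $(m,6)$ with $m\le12$ | 17 |
| $n=4,5$ | $(m,4)$ with $m\le20$; $(6,6)$ | 10 |
| $n\ge6$ | $(m,4)$ with $m\le16$; $(6,6)$ | 8 |

The same theorem gives the list in corank $k\ge3$ when the Hessian has rank at least three, or rank two with $k\ge4$. No analyticity or finite-order hypothesis is imposed on the functions.

The closest earlier results concern convex sets. Murphy and Wilhelm [5] proved that generic closed manifolds of dimension at least four have no nontrivial totally geodesic submanifolds. Lytchak and Petrunin [4] proved that a connected convex set in a generic Riemannian manifold lies in a geodesic or has interior points. These results restrict the set of minimizers, but not the singularity at an isolated minimizer.

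Our condition for $d=4$ is a finite-order analogue of the invariance under Jacobi operators in [4, Key Lemma], and our use of transversality follows [4, Appendix A]. Qiu [7] uses Fermi charts to construct convex bodies with a boundary geodesic. Lemma 2.2 adapts a special case of Schulz's Euclidean normal form [8] to connections. Lemma 3.2 is related to the convexifying multipliers of Kurdyka and Spodzieja [3].

## 2 Convex germs and admissible flags

All objects are smooth. Connections are taken symmetric, since only the symmetric part enters
$$H_f(v,v)=D^2f(v,v)-df(\Gamma(v,v)).$$
A *convex germ* at $p\in M^n$ is a germ with $H_f\ge0$, $f(p)=0$ and $df_p=0$. Such a germ is nonnegative. Its *corank* $k$ is the dimension of the kernel $K$ of $H_f$ at $p$, and its *rank* is $s=n-k$. The connection *realizes* a germ $\varphi$ on $(\mathbb R^n,0)$ at $p$ if $\varphi$ is a convex germ in some chart centered at $p$.

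We write coordinates as $(x,y,z)\in\mathbb R\times\mathbb R^{k-1}\times\mathbb R^s$, and put $u=(y,z)$. The indices of $x$ and $y$ are called *tangential*. For tangential $v$, put
$$A(v,v)=\Gamma^z_{(x,y,0)}(v,v).$$
This is the second fundamental form of $S=\{z=0\}$.

The letters $c,C$ denote positive constants, and $\asymp$ means equality up to such factors near the origin. For $k\ge2$ and even $m\ge d\ge4$, a germ has *type* $(m,d)$ if $f\asymp x^m+|y|^d+|z|^2$ in some chart. The type is well defined: $m$ is the least exponent with $f\ge c|\cdot|^m$, and the volume of $\{f\le t\}$ then determines $d$.

Once the variables have weights, a function *has weight* $\ge\omega$ if all its Taylor monomials do. If $x$ and $y$ have weights $1/m$ and $1/d$, a function of $(x,y)$ has weight $\ge\omega$ exactly when it is $O(\rho^\omega)$, where $\rho=|x|^m+|y|^d$.

**Remarks 2.1.** (i) A frame $e_1,\dots,e_n$ at $p$ determines a *Fermi chart*. Transport the frame along the geodesic $\gamma$ with $\dot\gamma(0)=e_1$, and send $(x,u)$ to $\exp_{\gamma(x)}\sum_{i\ge2}u_ie_i(x)$. These charts are characterized by
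$$\Gamma_{(x,0)}=0,\qquad \Gamma_{(x,u)}(u,u)=0.$$
In particular, $\Gamma=O(|u|)$.

(ii) In a Fermi chart, the rescaling $(x,u)\mapsto(tx,t^\tau u)$ with $\tau\ge1$ makes the Christoffel symbols $O(t^{2-\tau}t^\tau)$. Hence the lowest weighted homogeneous part of a convex germ, for the weights $(1,\tau)$, is a convex polynomial. In particular, the initial form is convex. We also recall that a convex polynomial which is constant on a line is constant on all parallel lines.

(iii) By the splitting lemma [1], a convex germ is $f=h(x,y)+|z|^2$ in some chart. The *residual germ* $h$ is nonnegative with zero 2-jet, so it vanishes to order at least four. The Christoffel symbols with three tangential indices define a connection $\nabla'$ on $S$, with Hessian $H'$. Since $f_z=0$ on $S$, we have $H'_h\ge0$. These properties survive any change of the coordinates $(x,y)$ alone.

**Lemma 2.2.** *Let $h$ be a convex germ on a $k$-manifold, vanishing to order at least $d$. Let $m\ge d$ be an integer such that $h\ge c|\cdot|^{m-1}$ fails, near the origin, for every $c>0$.*

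(i) *In some Fermi chart $(x,y)$, we have $h=O(|x|^m+|y|^d)$.*

(ii) *Suppose also that $h\ge c|\cdot|^m$, and that the Taylor term of degree $d$ vanishes identically on no 2-plane. Then $m,d$ are even and $h\asymp x^m+|y|^d$.*

*Proof.* (i) Choose $t_j\to0$ and unit vectors $v_j\to v$ with $h(\exp t_jv_j)=o(t_j^{m-1})$. By convexity, $h(\exp tv_j)=o(t_j^{m-1})$ uniformly on $[0,t_j]$. The same holds for its Taylor polynomial of degree $m-1$ in $t$, so the coefficients of that polynomial tend to zero. Thus $h(\exp tv)=O(|t|^m)$. Take a Fermi chart with $e_1=v$.

Let $\tau\in[1,m/d]$ be the largest number such that all Taylor monomials $x^iy^\beta$ of $h$ satisfy $i+\tau|\beta|\ge d\tau$. Suppose $\tau<m/d$. The monomials giving equality form a convex polynomial. It depends on $x$, by maximality of $\tau$, and it vanishes on the $x$-axis. This contradicts Remark 2.1(ii).

(ii) The case $m=d$ is clear. Otherwise, let $P$ be the part of $h$ of weight one, for the weights $(1/m,1/d)$. It is convex and nonnegative, and $P(x,0)=cx^m$. The term of degree $d$ is $P(0,y)$, which is positive for $y\ne0$ by hypothesis.

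If $P(x_0,y_0)=0$ with $y_0\ne0$, convexity gives $P(tx_0,ty_0)=0$ for $0\le t\le1$. But this function is $t^dP(0,y_0)+O(t^{d+1})$. Hence $P>0$ away from the origin, and $h\asymp P\asymp\rho$. □

**Definition 2.3.** Let $2\le k\le n-1$, and let $m\ge d\ge4$ be integers. Give $x,y,z$ the weights
$$w=\frac1m,\qquad \frac1d,\qquad \frac12+\frac1m.$$
A flag $L\subset K\subset T_pM$, of dimensions $1$ and $k$, is *$(m,d)$-admissible* if there is a chart centered at $p$ in which $L=\mathbb R\partial_x$, $K=\operatorname{span}(\partial_x,\partial_y)$, and each $\Gamma^l_{ij}$ has weight $\ge w_l-w_i-w_j$.

Suppose that the symbols with three tangential indices vanish on the $x$-axis. They then satisfy their requirements. The requirements with a lower $z$-index are void, and monomials containing $z$ always have enough weight. So the definition reduces to
$$\operatorname{wt}A_{xx}\ge\tfrac12-\tfrac1m,\qquad \operatorname{wt}A_{xy}\ge\tfrac12-\tfrac1d,\qquad \operatorname{wt}A_{yy}\ge\tfrac12+\tfrac1m-\tfrac2d. \tag{2.1}$$

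**Lemma 2.4.** *A flag is admissible if and only if (2.1) holds in the Fermi chart of one, or equivalently every, frame adapted to it. In such a chart:*

(i) *For $k=2$, condition (2.1) says that the coefficient of $x^jy^i$, $i\ge1$, vanishes in $A_{xx}$ when $\frac{j+1}m+\frac id<\frac12$, and in $A_{xy}$ when $\frac jm+\frac{i+1}d<\frac12$.*

(ii) *For $d=4$, it says that $T(x):=\partial_yA_{xx}(x,0)$ is $O(|x|^{\lceil m/4\rceil-1})$.*

Here $T(x)$ is the block of the Jacobi operator $R(\cdot,\dot\gamma)\dot\gamma$ from $K/L$ to $T_pM/K$, under parallel transport.

*Proof.* Linear changes of coordinates that preserve the flag preserve the weight requirements. So we may start from a chart as in Definition 2.3 whose frame at $p$ is the given one.

Assign the *excess* $w(\mu)+w_i+w_j-w_l$ to the coefficient of a monomial $\mu$ in $\Gamma^l_{ij}$. The Taylor coefficients of the symbols in the Fermi chart are universal polynomials in those of the original chart. These polynomials are homogeneous for the excess, because the Fermi construction commutes with diagonal scalings. A Fermi coefficient of negative excess is therefore a sum of products, each with a factor of negative excess. So it vanishes.

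The converse is immediate. Statements (i) and (ii) follow from $A=O(|y|)$ and, when $k=2$, from $A_{yy}=0$. □

## 3 Necessary and sufficient conditions for a given connection

**Lemma 3.1.** *Let $f$ be a convex germ of corank $2\le k\le n-1$, with kernel $K$ and residual germ $h$.*

(i) *If $h$ satisfies the hypotheses of Lemma 2.2(i), with $d\ge4$, then some flag $L\subset K$ is $(m,d)$-admissible.*

(ii) *If the quartic term of $h$ vanishes on a plane $V\subset K$, then $R(\xi_1,\xi_2)\xi_3\in K$ whenever all three vectors lie in $K$ and at least two lie in $V$.*

*Proof.* Use the chart of Remark 2.1(iii). For tangential $v$ with $|v|\le2$,
$$0\le H_f(v,v)=H'_h(v,v)-2z\cdot A(v,v)+O(|z||dh|+|z|^2).$$
Taking $z=\delta A(v,v)$, with $\delta>0$ small and fixed, gives
$$|A(v,v)|^2\le C\big(H'_h(v,v)+|dh|^2\big). \tag{3.1}$$

(i) Choose the Fermi chart of $\nabla'$ given by Lemma 2.2. Then $h=O(\rho)$, $dh=O(\rho^{1-1/d})$ and $\Gamma'=O(|y|)$. So $H'_h=D^2h+O(\rho)$ and $|dh|^2=O(\rho)$. By (3.1) and polarization, $A_{xx}=O(\rho^{1/2-1/m})$, and the other components are $O(\rho^{1/2-1/d})$. This implies (2.1).

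(ii) Use normal coordinates $(\xi,\eta)$ for $\nabla'$, with $V=\{\eta=0\}$. The quartic term is convex, so it depends only on $\eta$. Since $h(t\xi,0)\ge0$, there are no terms of bidegree $(5,0)$. The coefficient of $t^6$ in $h(t\xi,t^2\eta)$ is nonnegative and affine in $\eta$, so there are none of bidegree $(4,1)$.

Hence $h=O(\rho)$ for $\rho=|\xi|^6+|\eta|^4$. Also $dh(\Gamma')=O(\rho^{11/12})$. By (3.1), $A_{\xi\xi}=O(\rho^{1/3})$ and $A=O(\rho^{1/4})$. Therefore $A$, $\partial_\xi A$ and $\partial_\eta A_{\xi\xi}$ vanish at the origin. There, the $z$-component of $R(\partial_i,\partial_j)\partial_l$ is $\partial_iA_{jl}-\partial_jA_{il}$, which proves the claim. □

For the converse we need a change of coordinates that absorbs small negative terms of the Hessian. In the next lemma we allow $k=1$ (no $y$) and $k=n$ (no $z$).

**Lemma 3.2.** *Work in a Fermi chart, with $m\ge d$ even. Let $h(x,y)=\sum_{\omega\ge1}h_\omega$ be a polynomial, split into homogeneous parts for the weights $(1/m,1/d)$, with $h_1\asymp\rho$. Suppose there is a field of quadratic forms $Q(v)\ge\rho|v|^2$ on tangential vectors such that, near the origin,*

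(a) $D^2h(v,v)+\rho|v|^2\ge cQ(v)$;

(b) $|D^2h_\omega(v,v)|\le CQ(v)$ *and* $|dh_\omega(v)|^2\le C\rho\,Q(v)$, *for each $\omega$;*

(c) $|A(v,v)|^2\le C|v|^2Q(v)$.

*Then the connection realizes $h+|z|^2$.*

*Proof.* Put $\psi=\lambda(x^2+|u|^2)$. Compose $h+|z|^2$ with the local diffeomorphism $(e^{\psi/m}x,e^{\psi/d}y,e^{\psi/2}z)$. The result is $f=\sum_Ge^{\omega\psi}G$, where $G$ runs over the $h_\omega$ and over $|z|^2$, the latter with $\omega=1$.

For $v=(v',v_z)$, put
$$F=\rho+|z|^2,\qquad \widetilde Q(v)=Q(v')+|v_z|^2+F|v|^2.$$
Each $G$ satisfies $|dG(v)|^2\le CF\widetilde Q$ and $|D^2G(v,v)|\le C\widetilde Q$. It also satisfies
$$|dG(\Gamma(v,v))|\le C|v|\sqrt{F\widetilde Q}.$$
For $G=h_\omega$, this follows from $|u||dh_\omega|=O(F)$. For $G=|z|^2$, it follows from (c) and
$$\Gamma^z(v,v)=A(v',v')+O(|v||v_z|+|z||v|^2).$$

Now
$$H_f=\sum_Ge^{\omega\psi}\big[D^2G-dG(\Gamma)+2\omega\,d\psi\,dG+G(\omega H_\psi+\omega^2d\psi^2)\big].$$
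Fix $\lambda$ and let the point tend to the origin. Then $\psi\to0$, $d\psi\to0$ and $H_\psi(v,v)\to2\lambda|v|^2$. Moreover $h_1+|z|^2\asymp F$, and $h_\omega=o(F)$ for $\omega>1$. Using (a), we obtain
$$H_f(v,v)\ge(c-o(1))\widetilde Q-C|v|\sqrt{F\widetilde Q}+(c\lambda-C)F|v|^2,$$
with $c,C$ independent of $\lambda$. For large $\lambda$, this is nonnegative near the origin. □

**Theorem 3.3.** *Let $2\le k\le n-1$, let $m\ge d\ge4$ be even, and suppose that $k=2$ or $d=4$. A connection has a convex germ of corank $k$ and type $(m,d)$ at $p$ if and only if $T_pM$ contains an $(m,d)$-admissible flag of dimensions $1$ and $k$.*

*Proof.* If $f$ has type $(m,d)$, its residual germ $\min_zf$ is comparable to $\rho$. So Lemma 3.1(i) gives necessity.

Conversely, take a Fermi chart adapted to an admissible flag. For $1\le l<d/2$, put $\sigma_l=\lceil lm/d\rceil$ and $W_l=x^{2\sigma_l}|y|^{d-2l}$. We apply Lemma 3.2 to
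$$h=x^m+|y|^d+\varepsilon\sum_lW_l, \tag{3.2}$$
with
$$Q(v)=\Big(x^m+\sum_l W_l\Big)\frac{v_x^2}{x^2}+\Big(|y|^d+\sum_l W_l\Big)\frac{|v_y|^2}{|y|^2}+\rho|v|^2.$$

Each $W_l$ has weight at least one, so $W_l\le\max(x^m,|y|^d)$ near the origin. The $xx$ and $yy$ parts of $D^2h$ dominate the first two terms of $Q$, with $W_l$ replaced by $\varepsilon W_l$.

The mixed part of $D^2(\varepsilon W_l)$ is at most $C\varepsilon W_l|v_x||v_y|/(|x||y|)$. Where $W_l\le x^m$, this is at most
$$C\sqrt\varepsilon\,\big(x^{m-2}v_x^2+\varepsilon W_l|v_y|^2/|y|^2\big).$$
The symmetric estimate holds where $W_l\le|y|^d$. So (a) holds for small $\varepsilon>0$. Condition (b) holds for each summand of (3.2) separately.

Finally, Lemma 2.4 and Taylor's formula give
$$|A_{xx}|^2\le C\Big(|y|^d+\sum_l W_l/x^2\Big),\qquad |A_{xy}|^2+|A_{yy}|^2\le C\Big(|y|^d+\sum_l W_l\Big)/|y|^2.$$
These imply (c). □

We now turn to the families of Vasiliev examined in [6]:

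- (I) $x^{2j}$;
- (II) $x^4+ax^2y^2+y^4$, with $a>-2$, $a\ne2$;
- (III) $x^4+x^2y^2+ay^{4+2r}$, with $a>0$;
- (IV) $x^{4+2r}+ax^2y^2+y^{4+2q}$, with $a>0$;
- (V) $(x^2+y^2)^2+ay^{4+r}$, with $a\ne0$;
- (VI) $x^4+(a+by)x^2y^3+y^6$, with $a^2<4$;
- (VII) $(x^2+y^3)^2+(a+by)x^2y^{3+q}$, with $(-1)^qa<0$.

Here $j,q,r$ are positive integers.

**Theorem 3.4.** *Let $h$ belong to one of these families, and let $\varphi$ be $h$ plus the squares of the remaining variables of $\mathbb R^n$, $n\ge2$. The following are equivalent:*

(i) *$\varphi$ is convex near the origin for some connection;*

(ii) *every connection on an $n$-manifold realizes $\varphi$ at every point;*

(iii) *$h$ belongs to* I, *to* II *with $0\le a\le6$, to* V, *or to* VI *with $a=0\le b$.*

*Proof.* Clearly (ii) implies (i). Assume (i). By Remark 2.1(iii), $h$ is a convex germ, so its initial form is convex. This excludes III and IV. In family II,
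$$\det D^2h=12\big[2a(x^2-y^2)^2+(a+2)(6-a)x^2y^2\big],$$
so $0\le a\le6$. In VI and VII we have $dh(0,y)=O(y^5)$. The $xx$ entry of the Hessian on the $y$-axis is therefore $2(a+by)y^3+O(y^5)$ in VI, and $4y^3+O(y^4)$ in VII. This proves (iii).

Assume (iii), and apply Lemma 3.2. In family I we have $A=0$, and we take $Q=(x^{2j-2}+x^{2j})v_x^2$. In II with $0<a<6$, and in V, the initial form has positive definite Hessian away from the origin. Since $A=O(|y|)$, we may take $Q=(x^2+y^2)|v|^2$. In these cases any Fermi chart works.

The case $a=6$ of II is linearly equivalent to $a=0$. After exchanging variables, it remains to treat $x^4+y^4$ and $x^6+y^4+bx^4y^2$, with $b\ge0$. If $n=2$ there is no $A$. If $n\ge3$, we claim that some flag has $T(0)=0$.

Otherwise, for every line $L=\mathbb Rv$, the operator $R(\cdot,v)v$ on $T_pM/L$ has no real eigenvalue. Its generalized eigenspaces for eigenvalues in the upper half-plane then define a complex structure on $T_pM/L$, depending continuously on $L$. This orients the quotient bundle over $\mathbb{RP}^{n-1}$. But that bundle has the same first Stiefel–Whitney class as the tautological line bundle, a contradiction.

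In a Fermi chart with $T(0)=0$, we have $|A_{xx}|^2\le C(x^4+y^4)$, $A_{xy}=O(|y|)$ and $A_{yy}=0$. For the two germs take, respectively,
$$Q=x^2v_x^2+y^2v_y^2+\rho|v|^2,\qquad Q=x^4v_x^2+(y^2+bx^4)v_y^2+\rho|v|^2.$$
Condition (c) follows. Conditions (a) and (b) are immediate for the first germ. For the second, they follow from $x^2y^2\le x^4+y^4$ and $x^3yv_xv_y=o(Q)$. □

Apart from family III, the list in (iii) is that of [6, Lemma 3.2]. Family III is counted there as generalized convex, but the estimate $(H^\nabla_f)_{22}\ge4y^2$ used for it fails on the $y$-axis.

## 4 The classification for a generic connection

**Lemma 4.1.** *Fix a frame at a point. Each of the following collections defines a submersion on the space of jets, of sufficiently high order, of connections and also of Riemannian metrics:*

(i) *finitely many Taylor coefficients of $T$;*

(ii) *for $k=2$, finitely many coefficients of monomials $x^jy^i$, $i\ge1$, in $A_{xx}$ and $A_{xy}$, computed in the Fermi chart;*

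(iii) *the $(4k-6)s$ components, modulo $K$, of $R(e_1,e_2)e_i$ and $R(e_l,e_i)e_j$, with $i,j\le2<l\le k$.*

*Proof.* Work in the Fermi chart of the given structure, and let $\mu$ be one of the monomials involved in (i) or (ii). For connections, add multiples of $\mu$ to $\Gamma^z_{xx}$ or to $\Gamma^z_{xy}$. The chart remains a Fermi chart.

For metrics, add a multiple of
$$\mu\zeta\,dx^2\qquad\text{or}\qquad\mu(\zeta\,dy-y\,d\zeta)\,dx,$$
where $\zeta$ is a linear function of $z$. Both tensors are $O(|u|^2)$ and annihilate $U=\sum u_i\partial_{u_i}$. The form $g(\nabla_UU,\cdot)$ is determined by $g(U,\cdot)$ and $U$. Hence the chart is again a Fermi chart.

By the Koszul formula, the first perturbation changes $A_{xx}$ by a nonzero multiple of $\mu\operatorname{grad}\zeta$ modulo $K$, up to terms of higher degree. It does not change $A_{xy}$ in that degree. The second changes $A_{xy}$ in the same way. The vectors $\operatorname{grad}\zeta$ span $T_pM/K$. So the differential is triangular and onto.

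For (iii), let $B$ be a symmetric tangential form with coefficients linear in $(x,y)$. Adding $B$ to a component of $\Gamma^z$, or adding $-2\zeta B$ to the metric, changes the curvature modulo $K$ by $\partial_iB_{jl}-\partial_jB_{il}$ times an arbitrary vector. The listed components of this expression are independent. □

Put
$$\kappa=(k-1)s,\qquad J=1+\Big\lfloor\frac{2n-1}{\kappa}\Big\rfloor,\qquad N=4J+4.$$

**Theorem 4.2.** *Let $n\ge3$. There is an open dense set of symmetric connections on $M$, and one of Riemannian metrics, in the Whitney $C^\infty$ topology, with the following property. At every point, every convex germ $f$ of corank $k\ge2$ and rank $s\ge1$ satisfies:*

(i) $f\ge c|\cdot|^N$ *near the point.*

(ii) *If $k=2$, then $f$ has type $(m,4)$ with $m\le N$, or type $(6,6)$, or, when $n=3$, type $(m,6)$ with $m\le12$.*

(iii) *If $k=3$ and $s\ge3$, or if $k\ge4$ and $s\ge2$, then $f$ has type $(m,4)$ with $m\le N$.*

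*Conversely, consider any type $(m,4)$ with $m\le N$, for any $k\ge2$ and $s\ge1$, or any type $(m,6)$ listed in* (ii). *It occurs for all members of a nonempty open set of connections, and of a nonempty open set of metrics.*

*Proof.* **Step 1: the restrictions.** Suppose a flag, varying in a compact manifold of dimension $e$, is subject to $\nu$ independent conditions from Lemma 4.1. The jets that possess such a flag form a closed semialgebraic set of codimension at least $\nu-e$, invariant under changes of coordinates. If $\nu>e+n$, Thom's transversality theorem [2, §2.3] shows that an open dense set of structures avoids it at every point.

We apply this to the following flags, counting conditions with Lemma 2.4.

| Flags to be excluded | $\nu$ | $e+n$ | $\nu>e+n$ holds |
|---|---|---|---|
| $(N+1,4)$-admissible | $(J+1)\kappa$ | $\kappa+2n-1$ | always |
| $(8,8)$-admissible, $k=2$ | $6s$ | $3s+2$ | always |
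| $(14,6)$-admissible, $k=2$ | $9s$ | $3s+3$ | always |
| $(8,6)$-admissible, $k=2$ | $5s$ | $3s+3$ | for $n\ge4$ |
| $V\subset K$ as in Lemma 3.1(ii), $k\ge3$ | $(4k-6)s$ | $(k+1)s+3k-4$ | in the range of (iii) |

In the second row only $K$ is counted, since admissibility does not depend on $L$ when $m=d$.

By Lemma 3.1(i), the first row gives $h\ge c|\cdot|^N$, and hence (i). If $k=2$, the second row shows that $h$ has order $4$ or $6$. Lemma 2.2(ii) shows that $f$ has a type, and the next two rows give (ii). In the range of (iii), the last row shows that the quartic term of $h$ vanishes on no plane. Lemma 2.2(ii) then gives (iii).

**Step 2: reduction of the converse.** Admissibility persists when $m$ decreases. By Theorem 3.3, it suffices to produce admissible flags for $(N,4)$, for $(6,6)$, and, when $n=3$, for $(12,6)$.

Perturb the Euclidean metric by $\varepsilon\dot g$. The coefficients required to vanish define a map $\Theta_\varepsilon$ on Euclidean orthonormal frames, at all points near the origin. As $\varepsilon\to0$, the map $\Theta_\varepsilon/\varepsilon$ tends in $C^1$ to a map $\Theta'$.

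It is enough to make the standard frame a regular zero of $\Theta'$. Then $\Theta_\varepsilon$ has a regular zero for small $\varepsilon\ne0$, and this zero persists for all nearby connections and metrics. We copy the perturbed metric into a chart of $M$.

The map $\Theta'$ is computed from the linearized curvature $\dot R$. Indeed, in a Fermi chart $\Gamma=O(\varepsilon)$. On $S$, up to $O(\varepsilon^2)$, the $z$-component of $R(\partial_y,\partial_x)\partial_x$ is $\partial_yA_{xx}-\partial_xA_{xy}$. For $k=2$, that of $R(\partial_y,\partial_x)\partial_y$ is $\partial_yA_{xy}$.

**Step 3: type $(N,4)$.** Put $r=k-1$, and take $\dot g=-2\alpha\,dx^2$ with
$$\alpha=\tfrac12|z|^2+x^Jy^{\mathsf T}Ez+\tfrac12\sum_iy_i^2\ell_i(x,z)+\tfrac12\sum_jz_j^2\ell'_j(x,y).$$
Here $E$ is an $r\times s$ matrix, and the polynomials $\ell_i$ and $\ell'_j$ are linear in $z$ and $y$, respectively.

Up to a constant factor, $\dot R$ is the Kulkarni–Nomizu product of $dx^2$ and $D^2\alpha$. Also $D^2\alpha(\partial_x,\cdot)=0$ on the $x$-axis. So, to first order in the displacement of the frame, $\Theta'$ is the $r\times s$ matrix
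$$D^2\alpha_{q+te_1}(e_{y_i},e_{z_j})\pmod{t^J},$$
where $q$ is the base point. It vanishes at the standard frame. The image of its differential contains:

- all constant matrices, from rotations mixing $y$ and $z$;
- $t^{J-1}E$, from translation along $x$;
- for each row and each column, a pair $Z(t)$, $tZ(t)$, from translating along the corresponding coordinate and tilting $e_1$ towards it.

Each $Z(t)$ is an arbitrary polynomial matrix supported in that row or column, fixed by the choice of $\ell_i$ or $\ell'_j$. We must make these matrices span everything modulo $t^J$. We identify a cell with its matrix unit, and note that $J-1=\lfloor(2r+2s+1)/(rs)\rfloor$. The case $J=1$ is done.

If $J=2$, then $(r-2)(s-2)\le5$. Reserve one cell for $E$. Any set of the other cells meeting $r'$ rows and $s'$ columns has at most $2(r'+s')$ elements. Indeed, $r's'\le2(r'+s')$ can fail only for the whole grid, and then only by one.

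By Hall's marriage theorem, these cells can be assigned to their rows or columns, at most two to each. For a row or column with cells $E',E''$, choose $Z=E'+tE''$. Modulo constants and $t^2$, this supplies $tE''$ and $tE'$.

If $J\ge3$, then $(r-1)(s-1)\le1$. Up to exchanging rows and columns, there are two cases.

- If $r=s=2$, then $J=3$. Assign the four cells bijectively to the four rows and columns, and take $Z=tE'$ for the cell $E'$.
- If $r=1$, take $Z=tE_j$ in column $j$. This supplies degrees one and two, which suffices for $s\ge4$, where $J=3$. For $s=2,3$ we have $J=4$; take $Z=t^2E_1+t^3E_2$ in the row, and $E=E_s$. For $s=1$ we have $J=6$; take $Z=t^3E_1$ in the row, and $E=E_1$.

**Step 4: type $(6,6)$.** The conditions are $R(e_1,e_2)e_i\in K$ for $i=1,2$. Take $\dot g=-y^2dx^2$, so that $\dot R$ is the curvature tensor of $S^2\times\mathbb R^{n-2}$. Tilting $e_1,e_2$ by $\xi_1,\xi_2\in K^\perp$ changes the two conditions by $\pm\xi_2$ and $\pm\xi_1$. So the zero is regular.

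**Step 5: type $(12,6)$, $n=3$.** The coefficients of $y,xy,x^2y,y^2$ in $A_{xx}$, and of $y,xy$ in $A_{xy}$, must vanish. By Step 2, up to an invertible linear map, $\Theta'$ consists of the following quantities for the linearized Ricci tensor:
$$\mathrm{Ric}_{13},\quad\mathrm{Ric}_{23},\quad\partial_1\mathrm{Ric}_{13},\quad\partial_2\mathrm{Ric}_{23},\quad\partial_1\mathrm{Ric}_{23},\quad\partial_1^2\mathrm{Ric}_{23}.$$
Take $\dot g=-2(\alpha\,dx^2+\beta\,dy^2)$, with
$$\alpha=\tfrac\lambda2y^2+x^3yz+\tfrac13y^3z+\tfrac12xyz^2,\qquad\beta=xyz.$$
Then $\mathrm{Ric}_{xz}=\beta_{xz}=y$ and $\mathrm{Ric}_{yz}=\alpha_{yz}=x^3+y^2+xz$. So all six quantities vanish at the standard frame.

Rotation of $e_1$ towards $e_2$, and translations along $y,z,x$, change the last four quantities by
$$(1,-1,*,*),\qquad(0,2,0,0),\qquad(0,0,1,0),\qquad(0,0,0,6).$$
These vectors are independent. The parameter $\lambda$ only adds the constant tensor $\lambda\operatorname{diag}(1,1,0)$ to $\mathrm{Ric}$. It therefore enters the differential only through a block $\pm\lambda I_2$, given by the first two quantities and the two remaining rotations. The determinant is quadratic in $\lambda$ with nonzero leading coefficient, so it is nonzero for large $\lambda$. □

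For $k=2$ we get $N=28,20,20$ in dimensions $3,4,5$, and $N=16$ for $n\ge6$. This gives the table in the Introduction. Within a single type, the answer can depend on the modulus of the singularity.

**Corollary 4.3.** *Let $n=3$. For small $\varepsilon>0$, the germ $x^{28}+\varepsilon x^{14}y^2+y^4+z^2$ is realized, at some point, by a nonempty open set of metrics. No connection or metric in the generic sets of Step 1 realizes $x^{28}+y^4+z^2$ at any point.*

*Proof.* The first germ is (3.2) plus $z^2$, so Step 3 and the proof of Theorem 3.3 apply.

Suppose the second is convex in some chart, and put $h=x^{28}+y^4$. The inequality $H'_h(\partial_x,\partial_x)\ge0$ at $y=\pm|x|^{13/2}$ gives $\Gamma^y_{xx}(x,0,0)=O(x^7)$. Hence $H'_h(\partial_x,\partial_x)=O(x^{26}+y^4)$. On the $x$-axis, all entries of $H'_h$ are $O(x^{26})$. By (3.1),
$$A_{xx}=O(|x|^{13}+y^2),\qquad A(x,0)=O(|x|^{13}).$$
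Replacing $z$ by $z+\theta x^{15}$, for a suitable constant $\theta$, removes the term $x^{13}$ from $A_{xx}$. Its other effects on the symbols are $O(x^{14})$. The new chart satisfies Definition 2.3 for $(m,d)=(29,4)$, which Step 1 excludes. □

## 5 Conclusions

For the seven families studied in [6], one may prescribe the connection and search for the chart instead. For more degenerate minima this is no longer possible. In corank two, the types admitted by a connection are decided by the weighted conditions (2.1), and a generic geometry in dimension at least three leaves a finite list.

The classification is incomplete in three respects. For rank one with $n\ge4$, and for $(k,s)=(3,2)$, we have the optimal exponent $N$ but not the full list of types. Minima with vanishing Hessian are not classified. Finally, Corollary 4.3 shows that a classification up to changes of coordinates must be finer than the one by types; we have carried it out only for Vasiliev's families.
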